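# A balanced parallel iterative method for variational inequalities with nearly nonexpansive constraints: rates and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Lipschitzian, strongly monotone variational inequality over the common fixed points of $N$ sequences of nearly nonexpansive mappings in a real Hilbert space. Tuyen, Quy and Trang proved that a parallel method converges strongly when the defects $a_n$ of nonexpansiveness are small compared with the step sizes. We add a balancing rule which uses the numbers $a_n$. Under a demiclosedness condition, the resulting algorithm converges strongly however slowly $a_n$ tends to zero. Its error is estimated through a modulus which every such problem possesses and which the algorithm does not need to know. For $N\ge2$ and in infinite dimension, the estimate is worst-case optimal among deterministic methods, up to a constant factor, for every modulus. Under a Hölder error bound with exponent $\theta$, the error after $n$ steps is $O(n^{-\theta/(4-2\theta)}+a_n^{\theta/(4-\theta)})$. We also show that no deterministic method converges on all problems without information on the defects.

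**Keywords.** Variational inequality; Nearly nonexpansive mappings; Common fixed point; Balancing principle; Oracle complexity.

## 1. Introduction

Let $S\subset C$ be nonempty closed convex subsets of a real Hilbert space $H$, and let $G:C\to H$. The variational inequality $\mathrm{VI}_S(C,G)$ asks for a point $x^\dagger\in S$ with
$$\langle Gx^\dagger,x^\dagger-y\rangle\le0\quad\text{for all }y\in S. \tag{1.1}$$
It has exactly one solution when $G$ is Lipschitzian and strongly monotone. Often $S$ is known only as a set of common fixed points. The viscosity method of Moudafi [9] and the hybrid steepest-descent method of Yamada [17] then avoid the projection onto $S$.

Perturbed constraints lead to the sequences of nearly nonexpansive mappings of Wong, Sahu and Yao [16]. Sahu, Kang and Sagar [11] solved (1.1) for one such sequence, and Tuyen [14] treated finitely many by a cyclic method. In 2020, Tuyen, Quy and Trang obtained the following result.

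**Theorem 1.1** ([15, Theorem 3.1]). *Let $F:C\to H$ be $L_F$-Lipschitzian and $\eta$-strongly monotone, and let $V:C\to H$ be $L_V$-Lipschitzian. Let $0<\mu<2\eta/L_F^2$ and $0\le\gamma L_V<\tau=1-\sqrt{1-\mu(2\eta-\mu L_F^2)}$. For $i=1,\dots,N$, let $\{T_{i,n}\}$ be a sequence of nearly nonexpansive self-mappings of $C$ with respect to $\{a_{i,n}\}$, converging to $T_i$ uniformly on bounded sets. Assume that $S=\bigcap_{i,n}Fix(T_{i,n})=\bigcap_iFix(T_i)\neq\emptyset$. Let the $\beta_{i,n}$ lie in a compact subinterval of $(0,1)$, and let $\alpha_n\in(0,1)$ satisfy*

i) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

ii) *$a_{i,n}/\alpha_n\to0$ for every $i$.*

*Then, for any $x_0\in C$, the sequence given by*
$$\begin{aligned}
&y_n^i=\beta_{i,n}x_n+(1-\beta_{i,n})T_{i,n}x_n,\quad i=1,\dots,N,\\
&y_n=\text{a point among }y_n^1,\dots,y_n^N\text{ farthest from }x_n,\\
&x_{n+1}=P_C[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)y_n]
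\end{aligned}\tag{1.2}$$
*converges strongly to the solution of $\mathrm{VI}_S(C,\mu F-\gamma V)$.*

When the $a_{i,n}$ are known, condition ii) can be met by letting $\alpha_n$ decrease slowly. Large steps cost accuracy, however, and Theorem 1.1 says neither how to choose them nor what accuracy can be reached.

Rates are known for mappings without defect under an additional hypothesis. Assuming a Hölder error bound with exponent $\theta$, Barros, Guigues, Behling and Santos [3] proved the norm estimate $O(\alpha_n^{\theta/(4-2\theta)})$ for Halpern iterations in Euclidean space. Sulaver [12, Theorem 5.2] obtained $O(n^{-\theta/(4-2\theta)})$ for a viscosity method in Hilbert space, allowing an additive remainder in the error bound. To our knowledge, the best attainable accuracy for nearly nonexpansive constraints has not been determined.

In this paper we combine the step (1.2) with a balancing rule and prove the following, where $a_n=\max_ia_{i,n}$.

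i) Under assumptions on the operators weaker than those of Theorem 1.1, the output $z_n$ after $n$ steps converges strongly to $x^\dagger$ whenever $a_n\to0$. The step sizes do not depend on $a_n$. Without any further regularity hypothesis,
$$\|z_n-x^\dagger\|^2\le \mathrm{const}\cdot\Big(\min_{1\le m\le n}\{\varphi(1/m)+a_n^2m^2\}+\delta_n\Big). \tag{1.3}$$
Here the function $\varphi$ and the numbers $\delta_n$ depend on the problem and tend to zero. The algorithm does not use them, and the constant does not depend on $N$ (Theorem 3.1).

ii) If $N\ge2$ and $\dim H=\infty$, then for every modulus no deterministic method improves (1.3) in the worst case by more than a constant factor, as long as the expression in parentheses is at most $1$ (Theorem 3.2).

iii) No deterministic method which has no information on $\{a_n\}$ converges on all problems, even in the plane (Example 5.1).

Theorem 1.1 is recovered in Corollary 3.1. Section 4 treats Hölder error bounds and asymptotically nonexpansive mappings.

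**Remark 1.1.** Several tools are borrowed. The balancing principle is due to Lepskii [6] and was developed for inverse problems by Mathé and Pereverzev [8]. General moduli of regularity are studied in [5]. Proposition 3.1 is an analogue of the existence theorems for source conditions in [4, 7]. The lower bounds use the resisting oracle of Nemirovski and Yudin [10] and a discrete form of Tanaka's inequality for the Skorokhod reflection [13]. Example 5.1 is in the spirit of Bakushinskii's theorem [2] on parameter choice without a noise level.

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$, which is nonexpansive, and $\rightharpoonup$ for weak convergence. A sequence $\{T_n\}$ of self-mappings of $C$ is *nearly nonexpansive* with respect to $\{a_n\}$ if $0\le a_n\to0$ and
$$\|T_nx-T_ny\|\le\|x-y\|+a_n\quad\text{for all }x,y\in C.$$
We call $a_n$ the *defect*. We shall use the identity
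$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.1}$$
The first two lemmas are standard.

**Lemma 2.1.** *Suppose that, for all large $n$, $\lambda_n\in[0,1]$ and $s_{n+1}\le(1-\lambda_n)s_n+\lambda_nE_n$. If $\sum_n\lambda_n=\infty$, then $\limsup s_n\le\limsup E_n$.*

*Proof.* If $E>\limsup E_n$, then eventually $(s_{n+1}-E)_+\le(1-\lambda_n)(s_n-E)_+$. Hence $(s_n-E)_+\to0$. □

**Lemma 2.2.** *If $\xi_j\rightharpoonup\xi$, $a\ge0$ and $\|\xi_j-y\|\le\|\xi_j-\xi\|+a+o(1)$, then $\|\xi-y\|^2\le2a\sup_j\|\xi_j-\xi\|+a^2$.*

*Proof.* Square the hypothesis and use $\|\xi_j-y\|^2-\|\xi_j-\xi\|^2\to\|\xi-y\|^2$. □

A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. It is nondecreasing and subadditive, and $\omega(t)/t$ is nonincreasing. Thus $t^2/\omega(t)$ increases strictly and continuously from $0$ to $\infty$. For $\alpha>0$, let $t_\alpha>0$ solve $t_\alpha^2=\alpha\,\omega(t_\alpha)$, and put
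$$\varphi(\alpha)=\omega(t_\alpha)=\frac{t_\alpha^2}{\alpha},\qquad
\Phi(n,a)=\min_{m\in\{1,\dots,n\}}\{\varphi(1/m)+a^2m^2\}. \tag{2.2}$$

**Lemma 2.3.** *Let $\omega$ be a modulus.*

a) *$\varphi$ is nondecreasing, $\varphi(0+)=0$, $\varphi(\alpha)\ge\alpha$, and $\varphi(\lambda\alpha)\le\lambda\varphi(\alpha)$ for $\lambda\ge1$.*

b) *$\omega(t)\le\varphi(\alpha)+t^2/\alpha$ for all $t\ge0$.*

c) *If $0<d\le\varphi(\alpha)$, then $\omega(\sqrt{\alpha d})\ge d$.*

d) *Replacing $\omega$ by $\lambda\omega$, with $\lambda\ge1$, multiplies $\varphi$ by at most $\lambda^2$.*

*Proof.* The number $t_\alpha$ increases with $\alpha$ and tends to $0$ with $\alpha$. Also $\varphi(\alpha)/\alpha=(\omega(t_\alpha)/t_\alpha)^2$ is at least $1$ and is nonincreasing. This proves a). If $t\le t_\alpha$, then $\omega(t)\le\varphi(\alpha)$, and if $t\ge t_\alpha$, then $\omega(t)\le t^2/\alpha$. This proves b). In c), $t=\sqrt{\alpha d}\le t_\alpha$, so $\omega(t)\ge t^2/\alpha=d$. Finally, the function associated with $\lambda\omega$ is $\lambda\varphi(\lambda\alpha)$, so d) follows from a). □

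## 3. Main results

Let $F,V:C\to H$ be Lipschitzian with constants $L_F,L_V$, let $\mu>0$ and $\gamma\ge0$, and let $T_{i,n}:C\to C$ for $1\le i\le N$ and $n\ge0$. Put
$$G=\mu F-\gamma V,\qquad S=\bigcap_{i,n}Fix(T_{i,n}),\qquad r_n(x)=\max_i\|x-T_{i,n}x\|.$$
We make the following assumptions.

**(A1)** $\langle Gx-Gy,x-y\rangle\ge\sigma\|x-y\|^2$ on $C$ for some $\sigma>0$.

**(A2)** Each sequence $\{T_{i,n}\}_n$ is nearly nonexpansive with respect to $\{a_n\}$.

**(A3)** $S\ne\emptyset$. Moreover, if $n_j\to\infty$, $\xi_j\in C$, $\xi_j\rightharpoonup\xi$ and $r_{n_j}(\xi_j)\to0$, then $\xi\in S$.

Assumption (A3) is a demiclosedness condition of the kind used in [1].

**Remark 3.1.** i) The set $S$ is closed by (A3). It is also convex. Indeed, let $p,p'\in S$ and $\xi=tp+(1-t)p'$ with $t\in[0,1]$. Then (2.1) and (A2) give $r_n(\xi)^2\le a_n\|p-p'\|+a_n^2\to0$, so $\xi\in S$ by (A3).

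ii) The hypotheses of Theorem 1.1 imply (A1)–(A3). We may assume $\eta\le L_F$. Then $\tau\le\mu\eta$, and (A1) holds with $\sigma=\mu\eta-\gamma L_V$. For (A3), pointwise convergence of $T_{i,n}$ to $T_i$ is enough, since
$$\|\xi_j-T_i\xi\|\le r_{n_j}(\xi_j)+\|\xi_j-\xi\|+a_{n_j}+\|T_{i,n_j}\xi-T_i\xi\|=\|\xi_j-\xi\|+o(1).$$
By Lemma 2.2, $\xi\in\bigcap_iFix(T_i)=S$.

Let $x^\dagger$ be the solution of $\mathrm{VI}_S(C,G)$, and write
$$g=Gx^\dagger,\qquad \ell=\max\{\sigma,\mu L_F+\gamma L_V\},\qquad B=\{x\in C:\|x-x^\dagger\|\le4\|g\|/\sigma\}.$$

**Algorithm 3.1.** Fix $x_0\in C$, $b\in(0,1/2]$ and $q\ge160\ell^2/(b\sigma^2)$. Put $\alpha_j=2/(\sigma(j+q))$. For $n\ge1$, compute $z_n$ as follows.

*Step 1.* For $j=0,\dots,n-1$, choose any $\beta_{i,j}\in[b,1-b]$ and set
$$\begin{aligned}
&y_j^i=\beta_{i,j}x_j+(1-\beta_{i,j})T_{i,n}x_j,\quad i=1,\dots,N,\\
&y_j=\text{a point among }y_j^1,\dots,y_j^N\text{ farthest from }x_j,\\
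&x_{j+1}=P_C[\alpha_j\gamma Vx_j+(I-\alpha_j\mu F)y_j].
\end{aligned}\tag{3.1}$$

*Step 2.* Let $\hat m$ be the smallest $m\in\{0,\dots,n\}$ such that
$$\|x_m-x_j\|\le8a_n(j+q)\quad\text{for all }j=m,\dots,n, \tag{3.2}$$
and put $z_n=x_{\hat m}$.

The index $m=n$ satisfies (3.2), so $z_n$ is well defined. No attempt has been made to optimize the numerical constants.

We first show that every problem satisfies a one-sided error bound.

**Proposition 3.1.** *There exist a modulus $\omega$ and numbers $0\le\delta_n\to0$ such that, for every $n$,*
$$\langle g,x^\dagger-x\rangle\le\omega(r_n(x))+\delta_n\quad\text{for all }x\in B. \tag{3.3}$$

*Proof.* For $t>0$, let
$$h(t)=\sup\{\langle g,x^\dagger-x\rangle:\ x\in B,\ n+1\ge1/t,\ r_n(x)\le t\}.$$
The point $x^\dagger$ is admissible, so $0\le h\le\Lambda:=4\|g\|^2/\sigma$. Clearly $h$ is nondecreasing.

Suppose that $h(0+)>0$. Then there are $c>0$, $n_j\to\infty$ and $\xi_j\in B$ with $r_{n_j}(\xi_j)\to0$ and $\langle g,x^\dagger-\xi_j\rangle\ge c$. A weak cluster point $\xi$ of $\{\xi_j\}$ lies in $S$ by (A3) and satisfies $\langle g,x^\dagger-\xi\rangle\ge c$. This contradicts (1.1). Hence $h(0+)=0$.

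Define
$$\omega(t)=t+\inf_{s>0}\{h(s)+\Lambda t/s\}.$$
This function is concave and $\omega(0)=\omega(0+)=0$, so it is a modulus. Considering the cases $t\le s$ and $t>s$, we see that $\omega\ge h$. For $x\in B$, the choice $t=r_n(x)+1/(n+1)$ gives
$$\langle g,x^\dagger-x\rangle\le h(t)\le\omega(r_n(x))+\omega(1/(n+1)).$$
Take $\delta_n=\omega(1/(n+1))$. □

By (1.1) with $y=P_Sx$, we have
$$\langle g,x^\dagger-x\rangle\le\|g\|\operatorname{dist}(x,S). \tag{3.4}$$
So any metric error bound supplies an explicit pair $(\omega,\delta_n)$. In the next two propositions, $n$ is fixed and $(\omega,\delta_n)$ is any pair, with $\delta_n\ge0$, satisfying (3.3).

**Proposition 3.2.** *Let $x\in C$ and $0<\alpha\le b\sigma/(80\ell^2)$. Let $x^+$ be obtained from $x$ by one step of (3.1) with step size $\alpha$. Then*
$$\|x^+-x^\dagger\|^2\le(1-\sigma\alpha)\|x-x^\dagger\|^2+\sigma\alpha\Big[K\varphi(\alpha)+\frac{2\delta_n}{\sigma}+\frac{5a_n^2}{\sigma^2\alpha^2}\Big], \tag{3.5}$$
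*where $K=(16/b^3+15\|g\|^2/b)/\sigma$.*

*Proof.* Let $y=\beta x+(1-\beta)T_{i,n}x$ be the selected point. Put $e=\|x-x^\dagger\|$, $s=\|y-x\|$ and $r=r_n(x)$. The selection rule gives $s\ge br$. By (2.1) and (A2),
$$\|y-x^\dagger\|^2\le(e+a_n)^2-\frac{\beta}{1-\beta}s^2\le(e+a_n)^2-bs^2.$$

If $x\notin B$, then $\langle g,x^\dagger-x\rangle\le\|g\|e\le\sigma e^2/4$. Together with (3.3) and (A1), this shows that in all cases
$$\langle Gx,x-x^\dagger\rangle\ge\tfrac34\sigma e^2-\omega(r)-\delta_n.$$
Let $v=\mu Fy-\gamma Vx$, so that $x^+=P_C(y-\alpha v)$. We have $\|v-Gx\|\le\ell s$, and hence
$$\langle v,y-x^\dagger\rangle\ge\langle Gx,x-x^\dagger\rangle-\ell se-\|v\|s.$$
Expanding $\|y-\alpha v-x^\dagger\|^2$, we obtain
$$\|x^+-x^\dagger\|^2\le(e+a_n)^2-bs^2-\tfrac32\sigma\alpha e^2+2\alpha\omega(r)+2\alpha\delta_n+J, \tag{3.6}$$
where $J=2\alpha\ell se+2\alpha\|v\|s+\alpha^2\|v\|^2$.

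Young's inequality and $\|v\|^2\le3(\|g\|^2+\ell^2e^2+\ell^2s^2)$ give
$$\begin{aligned}
J&\le\frac b2s^2+\frac{\alpha^2}{b}\big(4\ell^2e^2+5\|v\|^2\big)\\
&\le\frac b2s^2+\frac{\alpha^2}{b}\big(15\|g\|^2+19\ell^2e^2+15\ell^2s^2\big)\\
&\le\frac{3b}4s^2+\frac{\sigma\alpha}4e^2+\frac{15\|g\|^2}{b}\alpha\varphi(\alpha).
\end{aligned}$$
The last line uses $\alpha\ell^2\le b\sigma/80$, $\alpha\ell\le b/80$ and $\alpha\le\varphi(\alpha)$. Since $\sigma\alpha\le1$,
$$(e+a_n)^2\le e^2+\frac{\sigma\alpha}4e^2+\frac{5a_n^2}{\sigma\alpha}.$$
Finally, Lemma 2.3 b) with $8\alpha/b^3$ in place of $\alpha$, followed by Lemma 2.3 a), gives
$$2\alpha\omega(r)\le\frac{16}{b^3}\alpha\varphi(\alpha)+\frac{b^3}4r^2\le\frac{16}{b^3}\alpha\varphi(\alpha)+\frac b4s^2.$$
Insert these three bounds in (3.6). The terms in $s^2$ cancel, and (3.5) follows. □

**Proposition 3.3.** *The points in Step 1 of Algorithm 3.1 satisfy $\|x_m-x^\dagger\|\le P_m+Q_m$ for $0\le m\le n$, where*
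$$P_m=\big(K_1\varphi(\alpha_m)+2\delta_n/\sigma\big)^{1/2},\qquad Q_m=2a_n(m+q),$$
*and $K_1=2K+\tfrac12\sigma q\|x_0-x^\dagger\|^2$.*

*Proof.* By the choice of $q$, Proposition 3.2 applies at every step. Put $e_j=\|x_j-x^\dagger\|$ and $\pi_j=(j+q-1)(j+q-2)$. Multiplying (3.5) by $\pi_{j+1}$ gives
$$\pi_{j+1}e_{j+1}^2\le\pi_je_j^2+2(j+q-1)\Big[K\varphi(\alpha_j)+\frac{2\delta_n}\sigma+\frac54a_n^2(j+q)^2\Big].$$
We sum over $j<m$. First, $\sum_{j<m}2(j+q-1)=\pi_m-\pi_0\le\pi_m$. Next, Lemma 2.3 a) gives $(j+q)\varphi(\alpha_j)\le(m+q)\varphi(\alpha_m)$. Since $q\ge3$, it follows that
$$\sum_{j<m}2(j+q-1)\varphi(\alpha_j)\le2m(m+q)\varphi(\alpha_m)\le2\pi_m\varphi(\alpha_m).$$
Lastly, $\pi_0/\pi_m\le q/(m+q)=\sigma q\alpha_m/2\le\sigma q\varphi(\alpha_m)/2$. Dividing the sum by $\pi_m$, we get $e_m^2\le P_m^2+Q_m^2$. □

**Theorem 3.1.** *Assume (A1)–(A3). Then the sequence $\{z_n\}$ of Algorithm 3.1 converges strongly to $x^\dagger$. Moreover, for each $n\ge1$ and every modulus $\omega$ and number $\delta_n\ge0$ satisfying (3.3),*
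$$\|z_n-x^\dagger\|^2\le K_2\big(\Phi(n,a_n)+\delta_n\big). \tag{3.7}$$
*The constant $K_2$ depends only on $b$, $\sigma$, $q$ and upper bounds for $\|g\|$ and $\|x_0-x^\dagger\|$.*

*Proof.* The numbers $P_m$ are nonincreasing, and $Q_m\le Q_{m+1}\le2Q_m$. Let $m_*$ be the smallest $m\in\{0,\dots,n\}$ with $P_m\le Q_m$. If there is none, let $m_*=n$.

We claim that $m_*$ satisfies (3.2). This is clear if $m_*=n$. Otherwise, for $m_*\le j\le n$, Proposition 3.3 gives
$$\|x_{m_*}-x_j\|\le2Q_{m_*}+2Q_j\le4Q_j=8a_n(j+q).$$
Thus $\hat m\le m_*$. Using (3.2) with $m=\hat m$ and $j=m_*$, we obtain
$$\|z_n-x^\dagger\|\le P_{m_*}+5Q_{m_*}. \tag{3.8}$$

Now let $m\in\{0,\dots,n\}$ be arbitrary.

*Case 1: $m\ge m_*$.* Either $P_{m_*}\le Q_{m_*}\le Q_m$, or $m=m_*=n$. In both situations the right side of (3.8) is at most $6(P_m+Q_m)$.

*Case 2: $m<m_*$.* Then $P_{m_*}\le P_m$ and $Q_{m_*}\le2Q_{m_*-1}<2P_{m_*-1}\le2P_m$. So the right side of (3.8) is at most $11P_m$.

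Consequently $\|z_n-x^\dagger\|^2\le242(P_m^2+Q_m^2)$ for every $m\le n$. For $m\ge1$ we have $\varphi(\alpha_m)\le\max\{1,2/\sigma\}\varphi(1/m)$ and $m+q\le(1+q)m$. This proves (3.7) with
$$K_2=242\max\{K_1,\ 2K_1/\sigma,\ 2/\sigma,\ 4(1+q)^2\}.$$

Finally, take $\omega$ and $\{\delta_n\}$ from Proposition 3.1. Since $a_n\to0$, we have $\limsup_n\Phi(n,a_n)\le\varphi(1/m)$ for each fixed $m$. Hence $\Phi(n,a_n)\to0$ and $z_n\to x^\dagger$. □

**Remark 3.2.** If $\{a_n\}$ and $\{\delta_n\}$ are nonincreasing and (3.3) holds for all indices, the same proof allows $T_{i,n+j}$ in place of $T_{i,n}$ in (3.1). The runs with $n=1,2,4,\dots$ then evaluate each $T_{i,k}$ at most once, as (1.2) does.

By Remark 3.1, the next result contains Theorem 1.1.

**Corollary 3.1.** *Assume (A1)–(A3). Let $\{x_n\}$ be given by (1.2), with $\beta_{i,n}\in[b,1-b]$ and any positive steps such that $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then*
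$$\limsup_{n\to\infty}\|x_n-x^\dagger\|\le\frac{\sqrt5}{\sigma}\limsup_{n\to\infty}\frac{a_n}{\alpha_n}.$$

*Proof.* With the pair from Proposition 3.1, inequality (3.5) holds for all large $n$. Apply Lemma 2.1. □

We turn to lower bounds. For the rest of this section, $H$ is infinite dimensional, $u,w\in H$ are fixed orthonormal vectors, and
$$C=H,\qquad Fx=x+u,\qquad V=0,\qquad\mu=1,\qquad\gamma=0. \tag{3.9}$$
Thus $\sigma=\ell=1$ and $x^\dagger=P_S(-u)$.

One construction will account for all three terms in (1.3). Let $\omega$ be a modulus, $p\ge1$ an integer, $m\ge p$ a real number, and
$$1/m\le d\le\min\{1,\varphi(1/m)\}.$$
Put $\kappa=\sqrt{p/m}$, $\rho=\sqrt{d/m}$ and $\nu=\rho/d$. Then $\kappa,\nu\in(0,1]$. Given orthonormal vectors $f_1,\dots,f_p$ orthogonal to $u$ and $w$, let $c_j=\nu u+\kappa f_j$ and
$$D=\{y\in H:\ \langle y,w\rangle=0,\ \langle y,u\rangle\ge0,\ \langle y,f_j\rangle\ge0\text{ for all }j\}.$$
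For $y\in D$, define
$$v_j(y)=\rho-\langle y,c_j\rangle,\qquad M_0(y)=0,\qquad M_j(y)=\max\{M_{j-1}(y),v_j(y)\}.$$
Write $M=M_p$, and note that $0\le M\le\rho$ on $D$. Finally, put
$$Uy=y+\frac12\sum_{j=1}^p\big(M_j(y)-M_{j-1}(y)\big)c_j,\qquad T_\pm x=UP_Dx\pm\frac12M(P_Dx)\,w,$$
and $S_*=\{y\in D:M(y)=0\}$. The mapping $U$ sends $D$ into $D$.

**Proposition 3.4.** *The construction has the following properties.*

a) *$T_+$ and $T_-$ are nonexpansive.*

b) *$\operatorname{dist}(x,S_*)\le\operatorname{dist}(x,D)+d$ for all $x\in H$. Moreover, for any mapping $W:H\to D$, the mappings $W_\pm x=Wx\pm\frac12M(P_Dx)w$ satisfy*
$$\operatorname{dist}(x,S_*)\le3\,\omega\big(\max_\pm\|x-W_\pm x\|\big)\quad\text{for all }x\in H.$$
*In particular, $Fix(T_+)\cap Fix(T_-)=S_*$.*

c) *$P_{S_*}(-u)=(\rho/\kappa)\sum_jf_j$, and this point has squared norm $d$.*

d) *If $x$ is orthogonal to $f_k,\dots,f_p$, then $T_\pm x$ can be computed without knowing $f_{k+1},\dots,f_p$.*

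*Proof.* a) Let $y,y'\in D$. Put $\Delta_j=M_j(y)-M_j(y')$ and $\zeta_j=\Delta_j-\Delta_{j-1}$. At every point of $D$,
$$M_j-M_{j-1}\ge0,\qquad v_j-M_j\le0,\qquad(M_j-M_{j-1})(v_j-M_j)=0.$$
These relations at $y$ and $y'$ give $\zeta_j\big(v_j(y)-v_j(y')-\Delta_j\big)\ge0$. With $Z=\sum_j\zeta_jc_j$, we deduce
$$-\langle y-y',Z\rangle=\sum_j\zeta_j\big(v_j(y)-v_j(y')\big)\ge\sum_j\zeta_j\Delta_j=\frac12\Big(\sum_j\zeta_j^2+\Delta_p^2\Big).$$
Also $\|Z\|^2=\kappa^2\sum_j\zeta_j^2+\nu^2\Delta_p^2\le\sum_j\zeta_j^2+\Delta_p^2$. Therefore
$$\|Uy-Uy'\|^2=\|y-y'\|^2+\langle y-y',Z\rangle+\tfrac14\|Z\|^2\le\|y-y'\|^2-\tfrac14\Delta_p^2.$$
Since $Uy-Uy'$ is orthogonal to $w$, it follows that $\|T_\pm x-T_\pm x'\|\le\|P_Dx-P_Dx'\|\le\|x-x'\|$.

b) Let $y=P_Dx$. The point $y+(M(y)/\nu)u$ belongs to $S_*$, so
$$\operatorname{dist}(x,S_*)\le\operatorname{dist}(x,D)+dM(y)/\rho.$$
Since $M(y)\le\rho$, the first assertion follows.

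Let $r=\max_\pm\|x-W_\pm x\|$. The midpoint of $W_+x$ and $W_-x$ lies in $D$, and their distance is $M(y)$. Hence $\operatorname{dist}(x,D)\le r\le\omega(r)$ and $M(y)\le2r$. Lemma 2.3 c) gives $d\le\omega(\rho)$. By concavity,
$$dM(y)/\rho\le\omega(\rho)M(y)/\rho\le\omega(M(y))\le2\omega(r).$$
This proves the second assertion. With $W=UP_D$, it shows that the common fixed points of $T_\pm$ lie in the closed set $S_*$. The reverse inclusion is immediate.

c) Let $\bar x=(\rho/\kappa)\sum_jf_j$. Then $\bar x\in S_*$ and $\|\bar x\|^2=m\rho^2=d$. Let $y\in S_*$ and $t=\langle y,u\rangle$. Since $\kappa\langle y,f_j\rangle\ge\rho-\nu t$ for all $j$,
$$\langle\bar x+u,y-\bar x\rangle\ge t-\frac{p\rho\nu}{\kappa^2}\,t=t(1-m\rho\nu)=0.$$

d) For such $x$,
$$y=P_Dx=x-\langle x,w\rangle w+\langle x,u\rangle_-u+\sum_{j<k}\langle x,f_j\rangle_-f_j,$$
where $t_-=\max\{-t,0\}$. So $y$ is orthogonal to $f_k,\dots,f_p$, and $v_k(y)=\dots=v_p(y)$. Hence $M_j(y)=M_k(y)$ for all $j\ge k$, and the terms with $j>k$ in $Uy$ vanish. □

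In a *call*, a method names an index $k$ and a point $\xi$, and receives $T_{1,k}\xi,\dots,T_{N,k}\xi$. An *$n$-call method* makes $n$ calls with indices $k\le n$ and then returns a point $z\in H$. The calls and the output are arbitrary deterministic functions of the earlier answers. The method may also know (3.9) and the data $\omega,a,\delta$ below.

**Theorem 3.2.** *Let $\dim H=\infty$ and $N\ge2$, and assume (3.9). Let $\omega$ be a modulus, $n\ge1$, $a\in[0,1)$ and $\delta\ge0$. Put $(a_k,\delta_k)=(a,\delta)$ for $k\le n$ and $(a_k,\delta_k)=(0,0)$ for $k>n$. For every $n$-call method there are mappings $T_{i,k}$ with defects $a_k$, satisfying the assumptions on the mappings in Theorem 1.1, such that $\|x^\dagger\|\le1$,*
$$\operatorname{dist}(x,S)\le3\,\omega(r_k(x))+\delta_k\quad\text{for all }x\in H,\ k\ge0, \tag{3.10}$$
*and the output $z$ satisfies*
$$\|z-x^\dagger\|^2\ge\tfrac19\min\{1,\Phi(n,a)+\delta\}.$$

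*Proof.* In each case below we use the construction above, with $T_1=T_+$, $T_i=T_-$ for $i\ge2$, and $T_{i,k}=T_i$ for $k>n$. The mappings with $k\le n$ will fix every point of $S_*$. Hence $S=S_*=\bigcap_iFix(T_i)$, and the convergence assumption of Theorem 1.1 holds trivially. Proposition 3.4 gives $\|x^\dagger\|^2=d\le1$, as well as (3.10) for $k>n$. Write $\Phi=\Phi(n,a)$.

*Case 1: $\varphi(1/n)>a^2n^2$.* Then $\Phi\le2\varphi(1/n)\le4\varphi(1/(2n))$. Take $p=m=2n$ and $d=\min\{1,\varphi(1/m)\}$, and let $T_{i,k}=T_i$ for all $k$. Then (3.10) holds.

We choose the vectors $f_j$ while the method runs. When the $j$-th call is made at $\xi_j$, choose a unit vector $f_j$ orthogonal to $u,w,f_1,\dots,f_{j-1},\xi_1,\dots,\xi_j$. All later vectors will also be orthogonal to $\xi_j$, so Proposition 3.4 d) determines the answer. After the output is given, choose orthonormal vectors $f_{n+1},\dots,f_{2n}$ orthogonal to all these vectors and to $z$. The answers given are those of the resulting mappings. By Proposition 3.4 c), $\langle x^\dagger-z,f_j\rangle=\rho$ for $j>n$. Thus
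$$\|z-x^\dagger\|^2\ge n\rho^2=d/2\ge\tfrac18\min\{1,\Phi\}.$$

*Case 2: $\varphi(1/n)\le a^2n^2$.* Let $m\le n$ be the smallest positive integer with $\varphi(1/m)\le a^2m^2$. Since $\varphi(1)\ge1>a^2$, we have $m\ge2$. By minimality,
$$\Phi\le2\varphi(1/(m-1))\le4\varphi(1/m).$$
Take $p=1$ and $d=\min\{1,\varphi(1/m)\}$. For $k\le n$, replace $T_\pm$ by
$$W_\pm x=T_\pm x-\tfrac12\kappa M(P_Dx)f_1=P_Dx+\tfrac12M(P_Dx)(\nu u\pm w).$$
These mappings fix $S_*$. They differ from $T_\pm$ by at most $\kappa\rho/2=\sqrt d/(2m)\le a/2$, so they have defect at most $a$. Proposition 3.4 b) gives (3.10).

If $x$ is orthogonal to $f_1$, then $P_Dx=x-\langle x,w\rangle w+\langle x,u\rangle_-u$ and $M(P_Dx)=(\rho-\nu\langle x,u\rangle_+)_+$. So $W_\pm x$ is given by a formula not involving $f_1$. Run the method against this formula, and then choose $f_1$ orthogonal to $u$, $w$, all the called points and $z$. Since $x^\dagger$ is a multiple of $f_1$,
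$$\|z-x^\dagger\|^2\ge d\ge\tfrac14\min\{1,\Phi\}.$$

*The term $\delta$.* Suppose that $\delta>0$. Take $p=1$, $d=\min\{1,\delta\}$ and $m=1/d$, which is allowed by Lemma 2.3 a). For $k\le n$, let $T_{i,k}=P_D$ for all $i$. The first assertion of Proposition 3.4 b) gives (3.10). Choosing $f_1$ as in Case 2, we get $\|z-x^\dagger\|^2\ge\min\{1,\delta\}$.

Hence there is a problem for which
$$\|z-x^\dagger\|^2\ge\max\big\{\tfrac18\min\{1,\Phi\},\ \min\{1,\delta\}\big\}\ge\tfrac19\min\{1,\Phi+\delta\}.\qquad\square$$

**Remark 3.3.** The two theorems match. With the data of Theorem 3.2, consider all problems satisfying (3.9), (A2), (A3), (3.10) and $\|x^\dagger\|\le1$. For these problems $\|g\|\le2$, so by (3.4) inequality (3.3) holds with $6\omega$ and $2\delta$. Run Algorithm 3.1 with $x_0=0$, $b=1/2$ and $q=320$. Theorem 3.1 and Lemma 2.3 d) bound its squared error by $36K_2(\Phi(n,a)+\delta)$, where $K_2$ is now an absolute constant. The output $0$ has error at most $1$.

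The least worst-case squared error of an $n$-call method on this class therefore lies between two absolute multiples of
$$\min\{1,\Phi(n,a)+\delta\}.$$
Whenever $\Phi(n,a)+\delta\le1$, Algorithm 3.1 attains this order without knowing $\omega$ or $\delta$. We make no optimality claim for $N=1$ or for randomized methods.

## 4. Applications

**4.1. Constraints with a Hölder error bound.**

**Theorem 4.1.** *Assume (A1)–(A3), with $a_n<1$. Suppose that, for some $c>0$ and $\theta\in(0,1]$,*
$$\operatorname{dist}(x,S)\le c\,(r_n(x)+a_n)^\theta\quad\text{for all }x\in B,\ n\ge0. \tag{4.1}$$
*Then Algorithm 3.1, which uses neither $c$ nor $\theta$, satisfies*
$$\|z_n-x^\dagger\|=O\big(n^{-\theta/(4-2\theta)}+a_n^{\theta/(4-\theta)}\big). \tag{4.2}$$
*If $N\ge2$, $\dim H=\infty$ and $c$ exceeds an absolute constant, then no $n$-call method has a smaller worst-case order.*

*Proof.* Let $\omega(t)=t^\theta+t$. For $\alpha\le1$, put $s=\alpha^{1/(2-\theta)}$. Then $s^2/\omega(s)\le\alpha\le(2s)^2/\omega(2s)$, so $s\le t_\alpha\le2s$. Hence
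$$\alpha^{\theta/(2-\theta)}\le\varphi(\alpha)\le4\alpha^{\theta/(2-\theta)}.$$
For $0<a<1$, the functions $m^{-\theta/(2-\theta)}$ and $a^2m^2$ cross at $m_0=a^{-(4-2\theta)/(4-\theta)}>1$, where both equal $a^{2\theta/(4-\theta)}$. Their monotonicity gives a lower bound for $\Phi$, and the choice $m=\min\{n,\lfloor m_0\rfloor\}$ gives an upper bound. Up to absolute factors,
$$\Phi(n,a)\asymp n^{-\theta/(2-\theta)}+a^{2\theta/(4-\theta)}.$$
This also holds for $a=0$.

By (3.4) and (4.1), inequality (3.3) holds with the modulus $\max\{1,c\|g\|\}\,\omega$ and with $\delta_n=c\|g\|a_n^\theta$. Since $\theta\ge2\theta/(4-\theta)$, Theorem 3.1 and Lemma 2.3 d) yield (4.2).

For the last assertion, apply Theorem 3.2 with this $\omega$ and $\delta=0$. In the problems obtained, $r_k(x)\le2\|x-x^\dagger\|+1\le17$ on $B$. So (3.10) implies (4.1) with $c=54$. □

**Remark 4.1.** Condition (4.1) holds if the limit mappings satisfy $\operatorname{dist}(x,S)\le c\max_i\|x-T_ix\|^\theta$ and $\|T_{i,n}x-T_ix\|\le a_n$ on $B$. The perturbed projections in [15, Example 5.1] satisfy the second of these inequalities. For $\theta=1$, the rate (4.2) is $n^{-1/2}+a_n^{1/3}$. For $a_n=0$, it has the exponent found in [3, 12]. Theorem 4.1 shows that no deterministic method improves that exponent for general families of two or more nonexpansive mappings in infinite dimension.

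**4.2. Common fixed points of asymptotically nonexpansive mappings.** Assumption (A3) does not require $T_{i,n}$ to converge, so we may use powers of given mappings.

**Theorem 4.2.** *Assume (A1). Let $R_1,\dots,R_{N'}:C\to C$ be uniformly continuous mappings with $S=\bigcap_iFix(R_i)\ne\emptyset$. Suppose that*
$$\|R_i^nx-R_i^ny\|\le\|x-y\|+\varepsilon_n\quad\text{for all }x,y\in C,$$
*where $0\le\varepsilon_n\to0$. Apply Algorithm 3.1 to the $2N'$ sequences $\{R_i^n\}$ and $\{R_i^{n+1}\}$, with $a_n=\max\{\varepsilon_n,\varepsilon_{n+1}\}$. Then $z_n$ converges strongly to the solution of $\mathrm{VI}_S(C,G)$, and (3.7) holds.*

*Proof.* Only (A3) needs to be checked. Let $\xi_j\rightharpoonup\xi$ and $r_{n_j}(\xi_j)\to0$, and write $R=R_i$. Both $\xi_j-R^{n_j}\xi_j$ and $\xi_j-R^{n_j+1}\xi_j$ tend to zero. Uniform continuity gives $\xi_j-R\xi_j\to0$, and then $\xi_j-R^m\xi_j\to0$ for each fixed $m$. Thus
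$$\|\xi_j-R^m\xi\|\le\|\xi_j-\xi\|+\varepsilon_m+o(1).$$
By Lemma 2.2, $R^m\xi\to\xi$ as $m\to\infty$. Continuity gives $R\xi=\xi$. □

Theorem 4.2 covers asymptotically nonexpansive mappings of a bounded set $C$, with $\varepsilon_n=(k_n-1)\operatorname{diam}C$, where $k_n\ge1$ is a Lipschitz constant for the $n$-th powers and $k_n\to1$. It needs neither a rate for $k_n\to1$ nor asymptotic regularity.

## 5. An example

Theorem 1.1 uses the defects through condition ii), and Algorithm 3.1 uses them in (3.2). We show that some such information is necessary.

**Example 5.1.** Let $C=[-1,1]^2$, $Fx=x+(1,0)$, $V=0$, $\mu=1$ and $N=1$. Call $\{T_k\}$ *admissible* if it satisfies the assumptions on the mappings in Theorem 1.1. Consider a deterministic method which makes an infinite sequence of calls, with arbitrary indices, and returns $z_n$ after the $n$-th call. Its only information on $\{T_k\}$ comes from the answers. *Then there is an admissible sequence for which $z_n$ does not converge to $x^\dagger$.*

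Suppose otherwise. Let $\lambda_j=2^{-j-2}$ for odd $j$ and $\lambda_j=0$ for even $j$. We construct integers $0=k_1<k_2<\cdots$ and $0=n_0<n_1<\cdots$, and nested nondegenerate closed intervals $I_j$ of length at most $2^{-j-2}$, starting with $I_1=[0,1/8]$.

Assume that the $T_k$ with $k<k_j$ have been defined, have defect less than $1$, and equal the identity on $[-1,1]\times I_j$. Pick $s_j\in I_j$ and put
$$U_j(t,s)=((1-\lambda_j)t,\ s_j).$$
Continue the sequence provisionally by $T_k=U_j$ for all $k\ge k_j$. This sequence is admissible, with $S=Fix(U_j)$. The first coordinate of its solution is $0$ for odd $j$ and $-1$ for even $j$. Hence, for some $n_j>n_{j-1}$, the first coordinate of $z_{n_j}$ is within $1/4$ of that value.

Choose $k_{j+1}>k_j$ larger than every index used in the first $n_j$ calls. Choose $I_{j+1}\subset I_j$ containing none of the second coordinates of the points in those calls. For $k_j\le k<k_{j+1}$, define $T_k$ to be the identity on $[-1,1]\times I_{j+1}$ and $U_j$ elsewhere. The first $n_j$ answers are unchanged. Also $\|T_kx-U_jx\|\le2^{-j-1}$ on $C$, so $T_k$ has defect at most $2^{-j}$.

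Let $\{s_*\}=\bigcap_jI_j$. The final sequence $\{T_k\}$ converges uniformly to the mapping $(t,s)\mapsto(t,s_*)$, whose fixed points are fixed by every $T_k$. It is therefore admissible. But the first coordinate of $z_{n_j}$ is at least $-1/4$ for odd $j$ and at most $-3/4$ for even $j$, a contradiction.

In particular, condition ii) cannot simply be deleted from Theorem 1.1, whichever step sizes are fixed in advance.
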